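# Delay Dependence of the Optimal Disturbance Gain of Linear Switched Systems with State-Dependent Switching and Continuous Vector Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the best disturbance gain achievable by any causal controller depends on the input delay $D$. The plant is a linear switched system with state-dependent switching, a continuous vector field, and a bounded disturbance in every state equation. Let $\lambda$ be the lower Lyapunov exponent of the modes, that is, the least growth rate of the transition matrix when the switching signal is chosen freely in time. We prove that the gain is always at least a constant times $e^{\lambda D}$. For stabilizable plants with two modes, and for stabilizable plants with any number of modes under a right-invertibility condition, we prove that its exponential growth rate is exactly $\max\{\lambda,0\}$, and that it is bounded in $D$ if and only if $\lambda<0$. The upper bound rests on a predictor-feedback design whose input also selects the modes. We give a plant with two unstable modes whose optimal gain is bounded in $D$, while the gain of every stabilizing static feedback of the predictor state grows exponentially.

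## I. Introduction

Switching that depends on the state but leaves the vector field continuous occurs in structures with one-sided springs, in circuits with piecewise linear resistors, and in linear-threshold networks. When such a plant is actuated through a delay, a predictor removes the delay from the nominal loop. It cannot anticipate the disturbances that act while the input is in transit. For a stabilizable linear time-invariant plant, the resulting loss grows with the delay at the rate of the most unstable eigenvalue. A switched plant has several spectra, and the input influences which of them is active. We ask what replaces that eigenvalue.

Existing results on predictor feedback mostly concern stability, or robustness at a given delay. Katsanikakis, Bekiaris-Liberis, and Bresch-Pietri [1] construct an exact predictor for state-dependent switching, following the nonlinear theory of [2], [3]. Under well-posedness and Lyapunov assumptions, they prove exponential stability of the undisturbed loop for every delay. Closest to our question, Karafyllis and Krstic [4] bound from below the asymptotic disturbance gain of any stabilizer of a plant with input delay, with specific results for linear time-invariant plants. Delay-free controllability and stabilizability of the plants considered here are characterized in [5] and, for two modes, in [6]. Oscillatory inputs have long been used to modify nonlinear dynamics [7], [8], and more recently to induce contraction [9]. The lower Lyapunov exponent and its discrete-time analogue have been studied when the switching signal is itself the control [10], [11], [12]. We know of no result that identifies the growth rate of the optimal gain for a class of plants with state-dependent switching.

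In this paper we show that this rate is the positive part of the lower Lyapunov exponent. This holds for every stabilizable two-mode plant with continuous vector field, and for more modes under a right-invertibility condition that cannot be omitted. For the upper bound, we construct inputs that steer the state during short pulses and prescribe the mode in between. The lower bound needs neither stabilizability nor invertibility. Its difficulty is that a controller may place the set of possible states across a switching surface. Different states then follow different modes, so the plant acts as an undelayed switching feedback, and switching feedback can in general beat every open-loop switching signal [11]. We prove that continuity rules this out, by a volume argument on suitable slices of the state space. One step adapts the eigenvalue-mixing idea of Bochi and Morris [10]. Their formula describes the lower spectral radius after a perturbation of the matrices, whereas we need a bound for the given modes.

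Section II introduces the plant, the gain, and the control design. Section III states and proves the main result. Section IV contains examples, and Section V concludes.

## II. Problem Formulation and Control Design

### A. Switched Linear Systems With Input Delay and Disturbance

Consider the plant

$$\dot X(t)=A_{\sigma(X(t))}X(t)+BU(t-D)+w(t),\tag{1}$$

with state $X\in\mathbb R^n$, input $U\in\mathbb R^m$, disturbance $w\in L^\infty(\mathbb R_+;\mathbb R^n)$, and initial data $X_0\in\mathbb R^n$, $U_0\in L^2[-D,0]$. The matrices $A_1,\dots,A_p$, $p\ge2$, are distinct, and $\sigma=i$ on the region $\Omega_i$ of a partition of $\mathbb R^n$. Write

$$f(x)=A_{\sigma(x)}x,\qquad L=\max_i|A_i|,\qquad \mathcal A=\operatorname{conv}\{A_1,\dots,A_p\}.$$

Let the rows of a matrix $C$ form a basis of the span of all rows of the matrices $A_i-A_1$. Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, $\rho$ is the spectral radius, and $\wedge^j$ is the $j$th exterior power. The letter $c$ denotes positive constants that may change from line to line.

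**Assumption 2.1.** The map $f$ is continuous, and each $\Omega_i$ has nonempty interior.

**Assumption 2.2.** For every initial state, some $u\in L^2_{\rm loc}$ makes the solution of $\dot x=f(x)+Bu$ tend to zero.

**Assumption 2.3.** The matrix $C(sI-A_1)^{-1}B$ has a rational right inverse.

**Remark 2.4.** Assumption 2.1 is in force throughout Sections II and III. It makes $f$ globally Lipschitz (Lemma 3.2), so no non-Zeno hypothesis is needed. The class in [1] also allows discontinuous vector fields and mode-dependent input matrices, which we do not treat. Assumption 2.2 is necessary for a finite gain. Assumption 2.3 says that the input can shape the switching variables $Cx$; a condition of this type is used in [5].

A *controller* is any rule that determines $U\in L^2[0,t]$ from $U_0$ and the restriction of $X$ to $[0,t]$, consistently in $t$. It *has gain* $\gamma$ if

$$\limsup_{t\to\infty}|X(t)|\le\gamma\|w\|_\infty\quad\text{for all }X_0,\ U_0,\ w.\tag{2}$$

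Let $\gamma^*(D)\in[0,\infty]$ be the infimum of the gains of all controllers.

Let $S_T$ be the set of transition matrices over $[0,T]$ of $\dot z=A(t)z$, where $A(\cdot)$ is measurable with values in $\mathcal A$. Then $S=\bigcup_{T>0}S_T$ is a semigroup. The *lower Lyapunov exponent* is

$$\lambda=\lim_{T\to\infty}\frac1T\log\inf_{R\in S_T}|R|.\tag{3}$$

The limit exists by subadditivity. By the chattering lemma, the infimum is unchanged if $A(\cdot)$ is piecewise constant with values in $\{A_1,\dots,A_p\}$. Taking powers shows that $\rho(R)\ge e^{\lambda T}$ for all $R\in S_T$. Note that (3) involves neither $B$ nor the regions.

### B. Mode-Selecting Predictor-Feedback Design

Let Assumptions 2.2 and 2.3 hold, and fix $\mu>\lambda$. Denote by $\Phi^u$ the time-$T$ map of $\dot x=f(x)+Bu$. Lemma 3.6 provides $T>0$, $r\in(0,1]$, and inputs $u_x\in L^2[0,T]$, for $|x|\le1$, drawn from a finite set, such that

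$$|\Phi^{u_x}(y)|\le\tfrac12,\qquad|\Phi^{u_x}(y)-\Phi^{u_x}(y')|\le e^{\mu T}|y-y'|,\qquad y,y'\in\mathbb B(x,r).\tag{4}$$

These objects do not depend on $D$. Set

$$N=\lceil D/T\rceil,\quad\alpha=e^{\mu T},\quad\Lambda=\max\{\alpha,e^{LT}\},\quad\Sigma(z)=\sum_{i=0}^{N-1}z^i.$$

Let $X_k=X(kT)$, and let $\Phi_k$ be the undisturbed time-$T$ map for the input that the plant receives on $[kT,(k+1)T)$. At time $kT$ the controller computes the predictor state and, if $k\ge1$, the one-step error:

$$P_{k+N}=\Phi_{k+N-1}\circ\dots\circ\Phi_k(X_k),\qquad d_k=X_k-\Phi_{k-1}(X_{k-1}).\tag{5}$$

For $D=NT$, this is the predictor of [1], sampled with period $T$.

Let $\varepsilon_k$ be the least element of $\{0\}\cup\{2^l:l\in\mathbb Z\}$ that bounds $|d_1|,\dots,|d_k|$, with $\varepsilon_k=0$ for $k\le0$. For $j=k+N$ define

$$b_j=\begin{cases}\varepsilon_k\Sigma(\Lambda)/r,&\varepsilon_k\ne\varepsilon_{k-N},\\ \varepsilon_k\Sigma(\alpha)/r,&\varepsilon_k=\varepsilon_{k-N},\end{cases}\qquad a_j=\max\{|P_j|,b_j\}.\tag{6}$$

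The control law is $U=0$ on $[0,NT-D)$ and

$$U(jT-D+t)=a_j\,u_{P_j/a_j}(t),\qquad0\le t<T,\quad j\ge N,\tag{7}$$

with value zero if $a_j=0$. It is causal because $jT-D\ge kT$. The floor $b_j$ keeps the motion large enough for every prediction error to fit in a ball on which the scaled form of (4) holds.

## III. Gain Analysis

**Theorem 3.1.** *Let (1) satisfy Assumption 2.1.*

*(i) There is $c>0$ such that*

$$\gamma^*(D)\ge c\max\{1,e^{\lambda D}\},\qquad D\ge1.\tag{8}$$

*If $\lambda\ge0$, then $\gamma^*(D)\to\infty$ as $D\to\infty$.*

*(ii) Suppose also that Assumption 2.2 holds, and that either $p=2$ or Assumption 2.3 holds. Then for every $\mu>\lambda$ there is $c_\mu$ such that*

$$\gamma^*(D)\le c_\mu\int_0^De^{\mu t}dt,\qquad D\ge1.\tag{9}$$

*Consequently,*

$$\lim_{D\to\infty}\frac{\log\gamma^*(D)}{D}=\max\{\lambda,0\},\qquad\qquad\sup_{D\ge1}\gamma^*(D)<\infty\iff\lambda<0.\tag{10}$$

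*(iii) If a controller yields $X(t)\to0$ whenever $w$ has compact support, then its gain is at least*

$$\gamma_0(D)=\sup\{|x(D)|:\ \dot x=f(x)+w,\ x(0)=0,\ \|w\|_\infty\le1\}.\tag{11}$$

We prove the theorem through a sequence of lemmas. Lemmas 3.3–3.5 give the lower bound, and Lemmas 3.6–3.8 give the upper bound.

**Lemma 3.2 (structure of the vector field).** *The map $f$ is positively homogeneous and $L$-Lipschitz, with Jacobian in $\mathcal A$ almost everywhere. It has the form $f(x)=A_1x+g(Cx)$, with $g$ Lipschitz and positively homogeneous. For each $i$, $f(x)=A_ix$ on a nonempty open cone invariant under translation by $\ker C$. Any two modes are joined by a chain of modes in which consecutive matrices differ by a matrix of rank at most one.*

*Proof.* For each pair $i\ne j$ choose a hyperplane containing $\ker(A_i-A_j)$, and hence $\ker C$. These hyperplanes cut $\mathbb R^n$ into chambers, which are open convex cones invariant under translation by $\ker C$. Within a chamber, the sets $\{x:f(x)=A_ix\}$ are relatively closed and disjoint. Hence $f$ is given by one matrix on the chamber and on its closure. Every $A_i$ occurs, because $\Omega_i$ meets a chamber. This gives all claims but the last. Any two chambers are joined by a chain in which consecutive chambers share a facet, and by continuity the matrices of such chambers agree on a hyperplane. ∎

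Choose orthonormal coordinates adapted to a maximal chain of common invariant subspaces of the $A_i$. All matrices in $\mathcal A$ and $S$ are then block upper triangular. Denote the diagonal blocks of $R$ by $R^q$, of size $n_q$, for $q=1,\dots,\nu$. For each $q$, the matrices $A_i^q$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^{n_q}$.

Call $j\in\{1,\dots,n_q\}$ *transversal* for block $q$ if there are subspaces $E,F\subset\mathbb R^{n_q}$, of dimensions $j$ and $n_q-j$, such that

$$R^qE\cap F=\{0\}\qquad\text{for all }R\in S.\tag{12}$$

The index $n_q$ is transversal. Let $k_q$ be the least transversal index.

**Lemma 3.3 (volume growth).** *For all $T>0$ and $R\in S_T$,*

$$\max_q|\wedge^{k_q}R^q|^{1/k_q}\ge e^{\lambda T}.\tag{13}$$

*Proof.* To $\tau>0$ and $M\in S_\tau$ associate the vector $v(M,\tau)$ with entries

$$v_{q,j}=\tau^{-1}\log\rho(\wedge^jM^q),\qquad1\le j\le n_q,$$

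and put $v_{q,0}=0$. Here $\rho(\wedge^jM^q)$ is the product of the $j$ largest eigenvalue moduli of $M^q$. The closure $\mathcal V$ of the set of these vectors is compact, since $|v_{q,j}|\le jL$. Every $v\in\mathcal V$ is concave in $j$ and satisfies $\max_qv_{q,1}\ge\lambda$.

Among the $v\in\mathcal V$ with $v\le v(R,T)$ entrywise, let $v^*$ minimize the sum of the entries. We claim that

$$\kappa:=2v^*_{q,j}-v^*_{q,j-1}-v^*_{q,j+1}=0\qquad\text{whenever }1\le j<k_q.\tag{14}$$

This gives $v^*_{q,1}=v^*_{q,k_q}/k_q\le v_{q,k_q}(R,T)/k_q$, and (13) follows.

Suppose that $\kappa>0$ for some such $(q,j)$. For $0<\eta<\kappa/8$, choose $M\in S_\tau$ with all entries of $v(M,\tau)$ within $\eta$ of those of $v^*$. The ratio of the $(j+1)$th to the $j$th eigenvalue modulus of $M^q$ is at most $e^{-\kappa\tau/2}$. Let $E$ be the spectral subspace of the $j$ largest eigenvalues, $F$ the complementary one, and $\pi$ the projection onto $E$ along $F$. With $\zeta=\det(M^q|_E)$,

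$$\wedge^j(M^q)^l=\zeta^l\wedge^j\pi+\Gamma_l,\qquad\limsup_{l\to\infty}|\Gamma_l|^{1/l}\le|\zeta|e^{-\kappa\tau/2}.\tag{15}$$

Since $j$ is not transversal, some $J\in S_{\tau'}$ satisfies $J^qE\cap F\ne\{0\}$. Then $\pi J^q\pi$ has rank less than $j$, so $\wedge^j(\pi J^q\pi)=0$. As in [10], consider the products $M_l=M^lJM^l\in S_{2l\tau+\tau'}$. When $\wedge^jM_l^q$ is expanded using (15), the term in $\zeta^{2l}$ vanishes. Therefore

$$\limsup_{l\to\infty}v_{q,j}(M_l,2l\tau+\tau')\le v_{q,j}(M,\tau)-\kappa/4.$$

For every other entry, submultiplicativity and Gelfand's formula bound the upper limit by the corresponding entry of $v(M,\tau)$.

Take a limit point as $l\to\infty$, and then a limit point as $\eta\to0$. We obtain $v\in\mathcal V$ with $v\le v^*$ and $v_{q,j}\le v^*_{q,j}-\kappa/4$. This contradicts the choice of $v^*$. ∎

The next lemma uses the rank-one differences that continuity provides.

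**Lemma 3.4 (a dominant minor).** *For each $q$ there are $c>0$ and matrices $W_q\in\mathbb R^{k_q\times n_q}$, $V_q\in\mathbb R^{n_q\times k_q}$ such that*

$$|\det(W_qR^qV_q)|\ge c\,|\wedge^{k_q}R^q|\qquad\text{for all }R\in S.\tag{16}$$

*Proof.* We work within block $q$, drop the superscript, and write $d=n_q$, $k=k_q$. If $k=d$, take $W_q=V_q=I$.

Let $k<d$. Then the $A_i$ are not all equal on this block. Otherwise irreducibility would force $d=2$ and nonreal eigenvalues, so that $e^{A_1t}$ would carry any line onto any line, giving $k=2$. By Lemma 3.2, two modes therefore differ on the block by a rank-one matrix $\Delta=A_i-A_j=\xi\zeta^\top\ne0$. The set

$$\mathcal A'=\tfrac12\mathcal A+\tfrac14(A_i+A_j)$$

has the same affine hull as $\mathcal A$, so it is irreducible. Also, $\mathcal A'+s\Delta\subset\mathcal A$ for $|s|\le1/4$. Let $S'$ consist of the finite products of matrices $e^{At}$, with $A\in\mathcal A'$ and $t\ge0$.

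*Step 1: For all nonzero $v,z$, some $R\in S'$ has $z^\top R^{-1}\Delta Rv\ne0$.* The spans of $\{Rv:R\in S'\}$ and $\{R^{-1}\xi:R\in S'\}$ are invariant under $\mathcal A'$, so both equal $\mathbb R^d$. Thus $\zeta^\top R_1v\ne0$ and $z^\top R_2^{-1}\xi\ne0$ for some $R_1,R_2\in S'$. Form a product $R$ containing the factors of both, and regard all durations as variables. Then $\zeta^\top Rv$ and $z^\top R^{-1}\xi$ are real analytic in the durations, and neither vanishes identically. Their product is therefore nonzero for some positive durations.

*Step 2: There are an invertible matrix $Y$ and a closed cube $\mathcal G\subset\mathbb R^{d\times d}$, centered at $I$ and of positive size, such that*

$$YGv\in Sv\qquad\text{for all }G\in\mathcal G,\ v\in\mathbb R^d.\tag{17}$$

For a piecewise constant $A:[0,\tau]\to\mathcal A'$ with transition matrix $Z(t)$, put

$$\mathcal L=\operatorname{span}\{Z(t)^{-1}\Delta Z(t):0\le t\le\tau\}.$$

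Choose the signal and $\tau>0$ to maximize $\dim\mathcal L$, and set $Y=Z(\tau)$. Prolonging the signal cannot enlarge $\mathcal L$, so $Y^{-1}R^{-1}\Delta RY\in\mathcal L$ for all $R\in S'$. By Step 1, $\mathcal Lv=\mathbb R^d$ for every $v\ne0$.

Choose finitely many bounded scalar functions $h_l$ such that the matrices $\int_0^\tau h_lZ^{-1}\Delta Z\,dt$ span $\mathcal L$. Let $Y(s)$ be the transition matrix over $[0,\tau]$ of $A(t)+\sum_ls_lh_l(t)\Delta$. For small $s$ it belongs to $S$, and

$$\partial_{s_l}Y(0)=Y\int_0^\tau h_lZ^{-1}\Delta Z\,dt.$$

Hence $(s,v)\mapsto(Y(s)v,v)$ is a submersion at each $(0,v)$ with $v\ne0$. Its image over small $s$ contains a neighborhood of the compact set $\{(Yv,v):|v|=1\}$. Together with scaling in $v$, this proves (17).

*Step 3: The estimate.* By (12), there are $W\in\mathbb R^{k\times d}$ and $V\in\mathbb R^{d\times k}$ such that $WRV$ is invertible for all $R\in S$. For $R\in S$ define

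$$\varphi_R(G,H)=\det(WYG\,R\,YHV),\qquad(G,H)\in\mathcal G^2.$$

This function has no zero. Indeed, for $y\ne0$, two applications of (17) give $R_1,R_2\in S$ with

$$WYGRYHVy=WR_2RR_1Vy\ne0.$$

So $\varphi_R$ has constant sign. It is also affine in each of the $2d^2$ entries of $(G,H)$ separately, since changing one entry changes the argument of the determinant by a multiple of a fixed matrix of rank at most one. Its value at the center of $\mathcal G^2$ is thus the mean of its values at the $4^{d^2}$ vertices, and $|\varphi_R|$ is maximal at a vertex. Consequently,

$$\max_{\mathcal G^2}|\varphi_R|\le4^{d^2}|\varphi_R(I,I)|.\tag{18}$$

Now $\varphi_R=\wedge^k(WYG)\,(\wedge^kR)\,\wedge^k(YHV)$. The matrices $YHV$ cover an open subset of $\mathbb R^{d\times k}$. A linear functional that vanishes on all the vectors $\wedge^k(YHV)$ therefore vanishes on all decomposable vectors, so these vectors span $\wedge^k\mathbb R^d$. Likewise, the covectors $\wedge^k(WYG)$ span the dual space. It follows that

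$$\Xi\mapsto\max_{\mathcal G^2}|\wedge^k(WYG)\,\Xi\,\wedge^k(YHV)|$$

is a norm on the endomorphisms of $\wedge^k\mathbb R^d$. Equivalence of norms and (18) give (16), with $W_q=WY$ and $V_q=YV$. ∎

**Lemma 3.5 (diameter of the image of a ball).** *There is $c>0$ such that, for all $T\ge0$, all $h\in L^1([0,T];\mathbb R^n)$, and every ball $\mathbb B$ of radius $r_0$, the time-$T$ map $\Phi$ of $\dot x=f(x)+h(t)$ satisfies*

$$\operatorname{diam}\Phi(\mathbb B)\ge c\,r_0e^{\lambda T}.\tag{19}$$

*Proof.* We may take $T>0$ and, by homogeneity, $r_0=1$. Mollifications of $f$ have Jacobians in $\mathcal A$ and converge uniformly to $f$, so their time-$T$ maps converge uniformly to $\Phi$. It thus suffices to treat a smooth $f$ with Jacobian in $\mathcal A$, with a constant depending only on $\mathcal A$. In that case $\Phi'(x)\in S_T$. Averaging the Jacobian of $f$ along the segment between two solutions also shows that

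$$\Phi(x)-\Phi(x')=R(x-x')\quad\text{for some }R=R(x,x')\in S_T.\tag{20}$$

Put $\ell=\operatorname{diam}\Phi(\mathbb B)$, and let $\iota_q:\mathbb R^{n_q}\to\mathbb R^n$ be the inclusion of the $q$th block of coordinates. For fixed $x$, consider the map

$$\psi(y)=W_q\iota_q^\top\Phi(x+\iota_qV_qy),\qquad y\in\mathbb R^{k_q}.$$

By (20), $\psi(y)-\psi(y')=W_qR^qV_q(y-y')$ for some $R\in S_T$, so $\psi$ is injective by (16). It maps the slice $\{y:x+\iota_qV_qy\in\mathbb B\}$ onto a set of diameter at most $|W_q|\ell$. By the change of variables formula and (16), the integral of $|\wedge^{k_q}(\Phi')^q|$ over this slice is at most $c\ell^{k_q}$. Integrating over parallel slices gives

$$\int_{\mathbb B}|\wedge^{k_q}\Phi'(x)^q|\,dx\le c\,\ell^{k_q},\qquad q=1,\dots,\nu.\tag{21}$$

By Lemma 3.3, for some $q$ the integrand is at least $e^{k_q\lambda T}$ on a subset of measure at least $\operatorname{vol}(\mathbb B)/\nu$. For that $q$, (21) gives (19). ∎

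In particular, if $\dot x=f(x)$ is asymptotically stable, then $\lambda<0$, so a periodic time-dependent switching signal stabilizes the same modes.

**Lemma 3.6 (mode-selecting inputs).** *Under Assumptions 2.2 and 2.3, for every $\mu>\lambda$ there are $T>0$, $r\in(0,1]$, and inputs $u_x$, $|x|\le1$, drawn from a finite subset of $L^2[0,T]$, that satisfy (4).*

*Proof. Step 1: Choice of $T$.* By Assumption 2.2, each unit vector can be steered into $\{|x|<1/2\}$ at some time not less than one. By continuity and compactness, finitely many inputs serve all unit vectors. Scaling and concatenating them gives $c,\omega>0$ such that every $x_0$ starts a controlled trajectory with

$$|x^*(t)|\le ce^{-\omega t}|x_0|.\tag{22}$$

Choose $T$ so large that $ce^{-\omega T}\le1/4$, and that some piecewise constant signal $i:[0,T]\to\{1,\dots,p\}$ has a transition matrix $R_0$ with $|R_0|<e^{\mu T}$.

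*Step 2: Approximate inversion.* Let $\mathcal R$ be the closure in $L^2\times\mathbb R^n$ of the subspace of pairs $(C\xi,\xi(T))$, where

$$\dot\xi=A_1\xi+Bu,\qquad\xi(0)=0,\qquad u\in L^2[0,T].\tag{23}$$

Applying the rational right inverse shows that every smooth function vanishing near $t=0$ is an output $C\xi$. The outputs are therefore dense in $L^2$, and the projection of $\mathcal R^\perp$ to $\mathbb R^n$ is injective. So $\mathcal R^\perp$ has a finite basis $(\psi_j,\zeta_j)$ with the $\zeta_j$ orthonormal. The operator $\mathcal Fe=-\sum_j\langle\psi_j,e\rangle\zeta_j$ is bounded and of finite rank, and $(e,\mathcal Fe)$ is orthogonal to this basis. Hence

$$(e,\mathcal Fe)\in\mathcal R\qquad\text{for all }e\in L^2.\tag{24}$$

*Step 3: Pulses.* Fix $|x_0|\le1$. Let $x^*$ be as in (22), with input $u^*$, and put $y^*=Cx^*$. By Lemma 3.2, there are vectors $v_i$ and $\kappa>0$ such that, for every $\delta>0$,

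$$|Cx-\delta v_i|<2\kappa\delta\quad\Longrightarrow\quad f(x)=A_ix.\tag{25}$$

Let $0<\delta<1$. Divide $[0,T]$ into $l$ equal intervals, and let $I_l$ be the union of their initial portions of relative length $\delta$. Define

$$y_l(t)=\begin{cases}y^*(t)/\delta,&t\in I_l,\\ \delta v_{i(t)},&t\notin I_l.\end{cases}$$

Below, the constants in $O(\cdot)$ depend on neither $\delta$ nor $l$. Since $g$ is positively homogeneous, as $l\to\infty$ we have, weakly in $L^2$,

$$y_l\rightharpoonup y^*+\delta(1-\delta)v_{i(\cdot)},\qquad g(y_l)\rightharpoonup g(y^*)+\delta(1-\delta)g(v_{i(\cdot)}).$$

Let $\dot z_l=A_1z_l+g(y_l)+Bu^*$ with $z_l(0)=x_0$, and put $e_l=y_l-Cz_l$. Then $z_l$ converges uniformly to $x^*+O(\delta)$, and $e_l$ converges weakly to a function of norm $O(\delta)$. Since $\mathcal F$ has finite rank, we can fix $l$ so that

$$z_l(T)+\mathcal Fe_l=x^*(T)+O(\delta).$$

By (24), there is a solution $(\xi,u)$ of (23) with

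$$\|C\xi-e_l\|_2+|\xi(T)-\mathcal Fe_l|\le\delta^2.$$

The function $\tilde x=z_l+\xi$ satisfies $\|C\tilde x-y_l\|_2\le\delta^2$ and

$$\dot{\tilde x}=f(\tilde x)+B(u^*+u)+g(y_l)-g(C\tilde x).$$

Let $x$ solve $\dot x=f(x)+B(u^*+u)$ with $x(0)=x_0$. Gronwall's inequality gives $\|x-\tilde x\|_\infty=O(\delta^2)$. Hence

$$|x(T)|\le\tfrac14+O(\delta),\qquad\|Cx-y_l\|_2=O(\delta^2).\tag{26}$$

*Step 4: Nearby solutions.* The set $I_l$ has measure $\delta T$. By (26) and Chebyshev's inequality, $|Cx(t)-\delta v_{i(t)}|<\kappa\delta$ outside a set $I'$ of measure $O(\delta)$. By (25), all solutions with the same input that start sufficiently near $x_0$ are governed by $A_{i(t)}$ for $t\notin I'$.

The difference $e$ of two such solutions obeys $|\dot e-A_{i(t)}e|\le2L|e|\mathbf 1_{I'}$. Variation of constants yields

$$|e(T)|\le\big(|R_0|+2Le^{LT}\operatorname{meas}I'\big)|e(0)|.$$

For small $\delta$, both inequalities in (4) therefore hold for the input $u^*+u$ on an open neighborhood of $x_0$. Cover the closed unit ball by finitely many such neighborhoods. By compactness there is $r\in(0,1]$ such that each $\mathbb B(x,r)$, $|x|\le1$, lies in one of them. ∎

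**Lemma 3.7 (closed-loop estimates).** *Under Assumptions 2.2 and 2.3, the controller (5)–(7) has gain at most $c_\mu\int_0^De^{\mu t}dt$ for $D\ge1$, with $c_\mu$ independent of $D$. If $w=0$, then, for a constant $c_D$,*

$$|X(t)|+\|U\|_{L^2[t-D,t]}\le c_D\,2^{-t/T}\big(|X_0|+\|U_0\|_2\big),\qquad t\ge0.\tag{27}$$

*Proof.* We have $|d_k|\le Te^{LT}\|w\|_\infty$. The nondecreasing sequence $\varepsilon_k$ is therefore eventually equal to some $\varepsilon\le2Te^{LT}\|w\|_\infty$, which bounds every $|d_k|$.

Write $X_{j|k}=\Phi_{j-1}\circ\dots\circ\Phi_k(X_k)$, so that $X_{j|j-N}=P_j$ and $X_{j|j}=X_j$. Call $j\ge N$ *good* if

$$X_{j|k}\in\mathbb B(P_j,ra_j)\qquad\text{for }j-N\le k\le j.$$

By (4), (7), and homogeneity, $\Phi_j$ is $\alpha$-Lipschitz on this ball and maps it into $\mathbb B(0,a_j/2)$. Every $\Phi_j$ is also globally $\Lambda$-Lipschitz.

For $j-N<k\le j$, the points $X_{j|k}$ and $X_{j|k-1}$ are the images of $X_k$ and $X_k-d_k$ under $\Phi_{j-1}\circ\dots\circ\Phi_k$. Their distance is at most $\Lambda^{j-k}\varepsilon$, and at most $\alpha^{j-k}\varepsilon$ if $k,\dots,j-1$ are good. Summing over $k$ gives

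$$\max_{j-N\le k\le j}|X_{j|k}-P_j|\le\begin{cases}\varepsilon\Sigma(\Lambda)&\text{always},\\ \varepsilon\Sigma(\alpha)&\text{if }j-N+1,\dots,j-1\text{ are good}.\end{cases}\tag{28}$$

If $\varepsilon=0$, every $j\ge N$ is good. Otherwise let $k_0$ be the first index with $\varepsilon_{k_0}=\varepsilon$. For $k_0+N\le j<k_0+2N$, (6) gives $rb_j=\varepsilon\Sigma(\Lambda)$, so these indices are good. For all later $j$ we have $rb_j=\varepsilon\Sigma(\alpha)$, so they are good by (28) and induction.

For good $j$, the identity $P_{j+1}=\Phi_j(X_{j|j+1-N})$ gives

$$a_{j+1}\le\max\{a_j/2,\ b_{j+1}\}.\tag{29}$$

Thus $\limsup_ja_j\le\varepsilon\Sigma(\alpha)/r$. For good $j$ we also have $|X_j|\le2a_j$. Since the inputs $u_x$ form a finite set,

$$|X(t)|\le c\,(a_j+\|w\|_\infty),\qquad jT\le t\le(j+1)T,$$

with $c$ independent of $D$. The gain is therefore at most $c\Sigma(\alpha)$. As $(N-1)T<D$ and $D\ge1$, this is at most $c_\mu\int_0^De^{\mu t}dt$.

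If $w=0$, every $b_j$ vanishes and (29) gives $a_j\le2^{N-j}|P_N|$. Gronwall's inequality on $[0,NT]$, together with (7), then gives (27). ∎

**Lemma 3.8 (the remaining two-mode case).** *If $p=2$, Assumption 2.2 holds, and Assumption 2.3 fails, then (9) holds for every $\mu>\lambda$.*

*Proof.* By Lemma 3.2, $C$ is a single row, so $C(sI-A_1)^{-1}B\equiv0$. The controllable subspace $\mathcal C$ of $(A_1,B)$ thus lies in $\ker C$. Along $\mathcal C\oplus\mathcal C^\perp$ the plant reads

$$\dot X^a=A^aX^a+B^aU(t-D)+d,\qquad\dot X^b=f^b(X^b)+w^b,$$

where $d=f^a(X^b)+w^a$. Here $(A^a,B^a)$ is controllable, and $f^a,f^b$ are Lipschitz and vanish at zero.

The derivation of (22) did not use Assumption 2.3. Since the input does not affect $X^b$, (22) shows that all undisturbed solutions of the second equation at least halve their norm in a fixed time. Gronwall's inequality then gives $\limsup|X^b|\le c\|w\|_\infty$, and hence the same type of bound for $d$.

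Choose $K$ with $A^a+B^aK$ Hurwitz, and apply the classical linear predictor feedback [3]:

$$U(t)=K\Big(e^{A^aD}X^a(t)+\int_{t-D}^te^{A^a(t-s)}B^aU(s)\,ds\Big).$$

For $t\ge D$ it gives

$$\dot X^a=(A^a+B^aK)X^a+d-B^aK\int_0^De^{A^as}d(t-s)\,ds.$$

Every $R\in S_t$ restricts to $e^{A^at}$ on $\mathcal C$, so (3) gives $|e^{A^at}|\le ce^{\mu t}$. This proves (9). ∎

*Proof of Theorem 3.1.* (i) Fix a controller, initial data, $D\ge1$, and $\delta\ge0$, with the convention $1/0=\infty$. Suppose that $w$ has been chosen on $[0,t_0]$. The input received on $[t_0,t_0+D]$ is then already determined. This observation also underlies the bounds in [4].

Let $X^0$ be the continuation with $w=0$, and put $r_0=1/(1+L)$. For $|v|\le r_0$, the curve $X(t)=X^0(t)+(t-t_0)v$ solves (1) on $[t_0,t_0+1]$ with

$$w=v+f(X^0)-f(X),\qquad|w|\le1.$$

Thus $X(t_0+1)$ can be any point of a ball of radius $r_0$. In particular, it can be given norm at least $r_0$.

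On $[t_0+1,t_0+D]$, take $w=\delta X$ until the first time at which $|X|\ge1/\delta$, and $w=0$ afterwards. Suppose that this level is reached for no $v$. Then $z=e^{-\delta(t-t_0-1)}X$ solves $\dot z=f(z)+h(t)$, with the same $h$ for every $v$. By Lemma 3.5, some $v$ gives $|X(t_0+D)|\ge ce^{(\lambda+\delta)(D-1)}$, where $c$ depends on neither $D$ nor $\delta$.

Repeating these choices for $t_0=0,D,2D,\dots$ shows that $\gamma^*(D)\ge r_0$ and

$$\gamma^*(D)\ge\min\{1/\delta,\ ce^{(\lambda+\delta)(D-1)}\}.$$

The choice $\delta=0$ gives (8). If $\lambda\ge0$, we obtain $\liminf_{D\to\infty}\gamma^*(D)\ge1/\delta$ for every $\delta>0$.

(ii) Lemmas 3.7 and 3.8 give (9). Combining (9) with (i) and letting $\mu$ decrease to $\lambda$ gives (10).

(iii) Fix $\eta>0$, and suppose that $w$ has been chosen on a bounded interval. Its continuation by zero produces a solution $X^0$ with $|X^0|\le\eta$ from some later time $t_0$ on. On $[t_0,t_0+D]$, apply instead the translate of any disturbance admitted in (11). The received input is unchanged, so $e=X-X^0$ satisfies

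$$e(t_0)=0,\qquad|\dot e-f(e)-w|\le2L\eta.$$

By Gronwall's inequality, $X(t_0+D)$ differs from the corresponding $x(D)$ in (11) by $O(\eta)$. Repeating the construction with $\eta\to0$ gives $\limsup|X(t)|\ge|x(D)|$. ∎

## IV. Examples

Consider the two-mode plant with parameter $\beta\ge0$,

$$A_1=\begin{bmatrix}\beta&1\\2&\beta-1\end{bmatrix},\qquad A_2=\begin{bmatrix}\beta&1\\-1&\beta+1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$

where $\sigma(x)=1$ if $3x_1\ge2x_2$, and $\sigma(x)=2$ otherwise. Since $A_2-A_1=B\,[-3\ \ 2]$, the vector field is continuous. The pair $(A_1,B)$ is controllable, so there are gains for which $A_1+BK_1=A_2+BK_2$ is Hurwitz. Hence Assumption 2.2 holds, and the law $U=K_{\sigma(P)}P$ of [1] stabilizes the undisturbed plant for every $D$.

Both modes are unstable. The matrix $A_1$ has eigenvalues $\beta+1$ and $\beta-2$, with eigenvectors $(1,1)$ and $(1,-2)$. The matrix $A_2$ has eigenvalues $\beta+(1\pm\mathrm i\sqrt3)/2$. No convex combination is Hurwitz, since already for $\beta=0$ the matrix $(1-\theta)A_1+\theta A_2$ has trace $2\theta-1$ and determinant $3\theta-2$.

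We can compute $\lambda$ exactly. Every $R\in S_T$ has $\det R\ge e^{(2\beta-1)T}$, so $\lambda\ge\beta-1/2$. Choose $\tau>0$ such that $e^{A_2\tau}$ maps $(1,1)$ to a multiple of $(1,-2)$. Then

$$|e^{A_1t}e^{A_2\tau}e^{A_1t}|=O(e^{(2\beta-1)t}),$$

and therefore $\lambda=\beta-1/2$. By Theorem 3.1(ii), the optimal gain is bounded in $D$ exactly when $\beta<1/2$, and its exponential growth rate is $\max\{\beta-1/2,0\}$.

On the other hand, $(1,1)\in\Omega_1$, so the choice $w=(1,1)/\sqrt2$ in (11) gives

$$\gamma_0(D)\ge\frac{e^{(1+\beta)D}-1}{1+\beta}.$$

By Theorem 3.1(iii), this bound applies to every well-posed static feedback of the predictor state that globally stabilizes the undisturbed plant. For $\beta=0$, every such law has gain at least $e^D-1$, while $\gamma^*(D)$ stays bounded. Thus it is essential that (7) keeps the plant moving after a disturbance has ceased.

Two further examples show the role of the assumptions. First, Assumption 2.3 cannot be omitted when $p=3$. Take

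$$f(x)=\big(x_1-2\max\{0,\min\{x_1,x_2\}\},\ -x_2\big),\qquad B=(1,0)^\top.$$

Assumptions 2.1 and 2.2 hold, and one of the three modes is $-I$, so $\lambda<0$. However, if the second state starts at zero and is not disturbed, the first obeys $\dot x_1=x_1+U(t-D)+w_1$. Using $w_1=\pm1$ on successive windows of length $D$ gives $\gamma^*(D)\ge e^D-1$.

Second, Lemma 3.5 is false without continuity. Consider the classical switched oscillator (see, e.g., [13]) $\dot x_1=x_2$, $\dot x_2=-kx_1$, with $k=4$ for $x_1x_2>0$ and $k=1$ otherwise. Its state is halved at every half-turn, so balls shrink exponentially. Both modes have zero trace, so $\lambda\ge0$.

## V. Conclusions and Future Works

For state-dependent switching with a continuous vector field, we showed that the lower Lyapunov exponent of the modes limits the disturbance attenuation of every controller under long input delay. For stabilizable plants with two modes, or with a right-invertible transfer matrix from the input to the switching variables, it gives the exact exponential growth rate of the optimal gain and decides whether that gain is bounded.

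The design uses exact state measurements and an exact model. Its inputs may be large and rapidly varying, and we have not estimated the constant $c_\mu$. Natural next problems are the optimal rate under actuator bandwidth limits, the rate for three or more modes without right invertibility, and the rate for discontinuous vector fields, where crossing a switching surface can itself contract volume.

## References

[1] A. Katsanikakis, N. Bekiaris-Liberis, and D. Bresch-Pietri, "Predictor-feedback stabilization of linear switched systems with state-dependent switching and input delay," arXiv:2603.20027, 2026.

[2] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, pp. 287–303, 2010.

[3] I. Karafyllis and M. Krstic, *Predictor Feedback for Delay Systems: Implementations and Approximations*. Birkhäuser, 2017.

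[4] I. Karafyllis and M. Krstic, "Disturbance attenuation limitations for systems with input delays," in *Proc. IEEE Conf. Decision and Control*, 2015, doi:10.1109/CDC.2015.7403227.

[5] M. K. Camlibel, W. P. M. H. Heemels, and J. M. Schumacher, "Algebraic necessary and sufficient conditions for the controllability of conewise linear systems," *IEEE Trans. Autom. Control*, vol. 53, pp. 762–774, 2008.

[6] M. K. Camlibel, W. P. M. H. Heemels, and J. M. Schumacher, "A full characterization of stabilizability of bimodal piecewise linear systems with scalar inputs," *Automatica*, vol. 44, no. 5, pp. 1261–1267, 2008.

[7] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, no. 5, 1976.

[8] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, no. 4, 1980.

[9] J. G. Lee, T. B. Burghi, and R. Sepulchre, "Open-loop contraction design," arXiv:2209.04440, 2022.

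[10] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015, arXiv:1309.0319.

[11] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, 2017, arXiv:1601.08141.

[12] F. P. Maiale, "Euler discretizations, invariant faces and brackets for lower exponents of positive switched systems," arXiv:2611.00901, 2026.

[13] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.
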